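# Stationary Stochastic Differential Equations on Compact State Spaces: A Short Proof of Stationarity and Viability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Liu, Nock and Yacoby (2025) construct stochastic differential equations (SDEs) that stay in a given compact polyhedron and have a given time-marginal. The existing proof of this theorem has two limitations. (a) It obtains confinement from a separate analysis of paths near the boundary. (b) It checks the stationary Fokker–Planck equation, and a further argument is needed to identify the law of the process. We give a complete proof of about one page, under the original hypotheses. (1) We obtain the time-marginal from one integration by parts and one limit. (2) We deduce confinement from the time-marginal in a few lines. The only imported results on SDEs are well-posedness for Lipschitz coefficients and Kolmogorov's backward equation for smooth ones.

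## 1 Introduction and Related Work

Many time series, such as ratings on a clinical questionnaire, take values in a bounded set. An SDE that models them should be *viable*, meaning that its solutions never leave that set. Lu et al. (2025, Section 3) show that on a compact polyhedron one can prescribe both the diffusion and a density $p$, and then write down a drift that makes the SDE viable with time-marginal $p$. This is their principal new theoretical result, restated here as Theorem 1. The drift is that of Langevin dynamics with state-dependent noise (e.g. Ma et al., 2015). Their proof, in their Appendix C, has two limitations.

**Limitation 1: Viability has its own proof.** The distance to a face is written as a scalar Itô process using Lévy's characterization. Its logarithm is then controlled by stopping and martingale convergence, following McKean. Further estimates verify the hypotheses of the viability theorem of Milian (1995).

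**Limitation 2: The last step to stationarity is implicit.** The drift is chosen so that $p$ solves the stationary Fokker–Planck–Kolmogorov (FPK) equation in the interior. It remains to show that the law of the process equals this particular solution. Chok and Petzinna (2025) treat a related diffusion on polyhedra in the same order: they prove that the boundary is not reached and infer the invariant density formally.

**Insight: Stationarity can be proved first, and it implies viability.** We lower the diffusion by a small constant, take its positive part, and smooth it. This one approximation makes the backward equation available and removes every boundary term, so stationarity follows with no prior knowledge of where the paths go. A process with law $p$ at all times cannot leave the support of $p$. Continuity in the initial condition extends this to every starting point.

**Shortcomings of existing general results.** Limitation 2 can be addressed with the criterion of Echeverría (1982; see Ethier and Kurtz, 1986, Theorem 4.9.17), or with the $L^1$ theory of Dirichlet operators (Stannat, 1999). Both move the difficulty into a substantial general theorem, and we use neither. Appendix A compares the approaches.

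The closest precedent for our argument is Holmgren's duality method, which tests an FPK equation against solutions of smoothed backward equations with a uniform gradient bound (Bogachev et al., 2013; Bogachev et al., 2015, Chapter 9). Two other ingredients are also classical. Truncating before mollifying is the usual way to approximate a function that vanishes on a boundary. The support of an invariant measure of a Feller process is well known to be an invariant set. Our contribution is to combine these ideas so that the pathwise boundary analysis becomes unnecessary.

**Contributions.** **(1)** We isolate what a proof of stationarity must handle (Section 2). **(2)** We prove Theorem 1 at full strength, without stopping times or a viability criterion (Section 3). The whole proof is Appendix B. **(3)** For completeness, we also give short proofs of the boundary lemma and the parameterization theorem of Lu et al. (Sections 3 and 4). Theorem 1 depends on neither.

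**Notation.** We study the Itô SDE
$$
dz_t = h(z_t)\,dt + g(z_t)\odot dB_t \tag{1}
$$
in $\mathbb R^D$, where $B$ is a standard Brownian motion and $\odot$ is the entrywise product. The solution started at $x$ is $z^x_t$, and random initial conditions are independent of $B$. We write $g^j$ for the $j$th entry of $g$, $\partial_j$ for the $j$th partial derivative, $\operatorname{diag}(\nabla g)=(\partial_jg^j)_{j\le D}$, and $a_+=\max(a,0)$. Finally, $\rho_k$ is a smooth, even probability density supported in the ball of radius $1/k$ about the origin.

## 2 Challenges with the Fokker–Planck Argument

The property we want is the following.

**Definition 1** (Milian, 1995). The solution of (1) is *viable* in $K$ if $\mathbb P(z_t^x\in K\text{ for all }t\ge0)=1$ for each $x\in K$.

The natural way to prove stationarity is to differentiate $\int \mathbb E f(z_t^x)\,p(x)\,dx$ in $t$ and integrate by parts. This meets two obstacles.

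**Challenge 1: Regularity.** The coefficients are only Lipschitz, and the noise degenerates at the boundary. The classical backward equation therefore does not apply directly.

**Challenge 2: Boundary terms.** The interior FPK equation is not enough. For Brownian motion, the uniform density on $(0,1)$ solves it and is not invariant. Moreover, $p$ can be singular. The hypotheses below allow $g(z)=z(1-z)$ with $p(z)\propto z^{-1/2}$, which is not even square integrable.

The approximation in (4) below removes both obstacles.

## 3 Constraints on Dynamics for Stationary SDEs on Compact Polyhedra

**Definition 2.** Given points $u_s$ and unit vectors $n_s$ for $s=1,\dots,S$, let $d_s(z)=\langle z-u_s,n_s\rangle$. A nonempty set $K=\{z: d_s(z)\ge0\text{ for all }s\}$ is an *r-polyhedron* if it is compact and is the closure of its interior, $U=\{z:d_s(z)>0\text{ for all }s\}$.

We keep the labels that Lu et al. give to their conditions.

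**Theorem 1** (Lu et al., 2025). Let $K$ be an r-polyhedron. **Suppose** that:

- **(i)** $\|g(z)\|^2\le C(1+\|z\|^2)$ on $K$, for some $C$.
- **(ii)** $g$ and $\operatorname{diag}(\nabla g)$ are Lipschitz on $K$.
- **(iii)** $p$ is a positive, differentiable probability density on $U$, and $g\odot\nabla\log p$ extends to a Lipschitz function on $K$.
- **(iv)** $g^j>0$ on $U$ for every $j$.
- **(v)** For every $s$ there is $L_s<\infty$ with $\|n_s\odot g\|\le L_sd_s$ on $U$.

**Then** the solution of (1) is viable in $K$, and $z_0\sim p$ implies $z_t\sim p$ for all $t\ge0$, **provided that**:

- **(a)** $h=\frac12\operatorname{diag}(\nabla[g^2])+\frac12g^2\odot\nabla\log p$.
- **(b)** $g^j(z)\,n_s^j=0$ for every $j$, whenever $z\in K$ and $d_s(z)=0$.

Replacing $p$ by an unnormalized multiple does not change $\nabla\log p$. On $\partial K$, condition (a) is read using the extension in (iii). The hypotheses concern only values on $K$, and the proof (Appendix B) constructs a unique $K$-valued strong solution from every $x\in K$.

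Once viability is known, the boundary lemma of Lu et al. is a short consequence (proof in Appendix C).

**Corollary 2.** **Suppose** that all conditions of Theorem 1 hold and that $z_0\in U$. **Then** almost surely $z_t\in U$ for all $t$. There is no other solution from $z_0$, however $h$ and $g$ are defined outside $K$.

## 4 Parameterization of Viable SDEs on r-Polyhedra

Lu et al. also give a recipe for admissible coefficients. For time-dependent $h,g$ on $[0,\infty)\times K$, Milian's conditions are as follows.

- **(M)** For each $T$, the coefficients have linear growth and are Lipschitz in $z$, uniformly in $t\le T$. They are continuous in $t$.
- **(Ma)** $\langle h(t,z),n_s\rangle\ge0$ whenever $z\in K$ and $d_s(z)=0$.
- **(Mb)** $g(t,\cdot)$ satisfies (b) for each $t$.

Fix $\alpha,\beta,\gamma,\epsilon>0$, and let $z^*$ be the Chebyshev center of $K$. The *weighted sums parameterization* sends $(\tilde h,\tilde g)$ to
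$$
h=w\tilde h+(1-w)\frac{\gamma\,(z^*-z)}{\|z^*-z\|+\epsilon},\qquad g=w\tilde g,\qquad
w=\tanh\Big(\beta\prod_s\frac{e^{-d_s}\tanh(\alpha d_s)}{\sum_{s'}e^{-d_{s'}}}\Big).
$$

**Theorem 3** (Lu et al., 2025). Let $K$ be an r-polyhedron. **Suppose** that $\tilde h,\tilde g$ satisfy (M). **Then** $h,g$ satisfy (M), (Ma) and (Mb), and the resulting SDE is viable in $K$. **Suppose further** that $\tilde g$ satisfies (i), (ii) and (iv). **Then** $g$ satisfies (i), (ii), (iv), (v) and (b).

Appendix D condenses the original verification of these conditions, and replaces the appeal to Milian's theorem by a direct argument.

## 5 Discussion and Future Work

**Assumptions.** The proof of Theorem 1 never invokes (i) or (v). It uses the faces of $K$ only to show that $g^j$ vanishes at both ends of each chord of $U$ parallel to the $j$th axis. With that property in place of (b), the same proof works on any compact convex set with nonempty interior.

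**Correlated noise.** The truncation acts on each $g^j$ separately, which relies on the noise being diagonal. It would be interesting to find an equally simple approximation for full diffusion matrices, such as that of Chok and Petzinna (2025).

## References

- V. I. Bogachev, G. Da Prato, M. Röckner and S. V. Shaposhnikov (2013). An analytic approach to infinite-dimensional continuity and Fokker–Planck–Kolmogorov equations. arXiv:1305.7348.
- V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov (2015). *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society.
- R. Buckdahn, S. Peng, M. Quincampoix and C. Rainer (1998). Existence of stochastic control under state constraints. *C. R. Acad. Sci. Paris Sér. I* 327, 17–22.
- J. Chok and D. Petzinna (2025). Constrained Dikin–Langevin diffusion for polyhedra. arXiv:2510.04582.
- P. Echeverría (1982). A criterion for invariant measures of Markov processes. *Z. Wahrsch. Verw. Gebiete* 61, 1–16.
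- S. N. Ethier and T. G. Kurtz (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- A. Friedman (1975). *Stochastic Differential Equations and Applications*, Vol. 1. Academic Press.
- M. Lu, Y.-J. Liu, M. K. Nock and Y. Yacoby (2025). Neural stochastic differential equations on compact state spaces: theory, methods, and application to suicide risk modeling. arXiv:2508.17090.
- Y.-A. Ma, T. Chen and E. Fox (2015). A complete recipe for stochastic gradient MCMC. *Advances in Neural Information Processing Systems* 28.
- A. Milian (1995). Stochastic viability and a comparison theorem. *Colloq. Math.* 68, 297–316.
- B. Øksendal (2013). *Stochastic Differential Equations: An Introduction with Applications*. Springer.
- W. Stannat (1999). (Nonsymmetric) Dirichlet operators on $L^1$: existence, uniqueness and associated Markov processes. *Ann. Scuola Norm. Sup. Pisa* 28, 99–140.

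# Appendix

## A Summary of Related Work

All three approaches use existence and uniqueness for Lipschitz SDEs.

| Approach | Viability | Time-marginal | Further results imported |
|---|---|---|---|
| Lu et al. (2025) | Pathwise boundary analysis and Milian's criterion | Stationary FPK equation, with the last step implicit | Lévy's characterization, martingale convergence, Milian's theorem, FPK equation |
| General theory | Lyapunov function or viability criterion | Stationary FPK equation and an invariance theorem | Echeverría's theorem and martingale problems, or $L^1$ semigroup theory |
| This paper | Follows from the time-marginal | One integration by parts and one limit | Backward equation for smooth coefficients |

## B Proof of Theorem 1

### B.1 Two textbook facts

Both facts concern SDEs on all of $\mathbb R^D$. Neither involves a boundary, an invariant measure or ellipticity.

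**Fact 1 (well-posedness).** If $h,g$ are bounded and $\Lambda$-Lipschitz, then (1) has a unique strong solution (Øksendal, 2013, Theorem 5.2.1). Let $\bar z$ be the solution for another such pair $\bar h,\bar g$, driven by the same $B$. With $\Delta=\sup\|h-\bar h\|+\sup\|g-\bar g\|$,
$$
\mathbb E\|z_t^x-\bar z_t^{y}\|\le C_{\Lambda,T}\,(\|x-y\|+\Delta),\qquad t\le T. \tag{2}
$$
Indeed, by Cauchy–Schwarz and the Itô isometry, $m(t)=\mathbb E\|z_t^x-\bar z_t^y\|^2$ is at most $3\|x-y\|^2+6(T+1)\int_0^t(\Lambda^2m(r)+\Delta^2)\,dr$, and Gronwall's inequality applies.

**Fact 2 (backward equation;** Friedman, 1975, Chapter 5, Theorem 6.1**).** Let $h,g$ and $f:\mathbb R^D\to\mathbb R$ be bounded, with bounded derivatives of all orders. Then $F(t,x)=\mathbb Ef(z_t^x)$ is continuous for $t\ge0$, is $C^{1,2}$ for $t>0$, and satisfies
$$
\partial_tF=\langle h,\nabla F\rangle+\tfrac12\sum_j(g^j)^2\partial_j^2F .
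$$

### B.2 Proof that the time-marginal is $p$

For a diffusion coefficient $\sigma$, define on $U$
$$
H[\sigma]^j=\frac{\partial_j\big((\sigma^j)^2p\big)}{2p}=\sigma^j\Big(\partial_j\sigma^j+\tfrac12\sigma^j\partial_j\log p\Big). \tag{3}
$$
Condition (a) says that $h=H[g]$, so $h$ is Lipschitz on $K$ by (ii) and (iii). Also, $p\in C^1(U)$ by (iii) and (iv).

Extend $h$ and $g$ from $K$ to $\mathbb R^D$ by composing them with the nearest-point projection $\pi$ onto $K$, which is $1$-Lipschitz. They are then bounded and $\Lambda$-Lipschitz for some $\Lambda>0$, and $g^j\ge0$. Let $z$ solve the extended equation.

**Approximation.** Put
$$
h_k=h*\rho_k,\qquad g_k^j=(g^j-2\Lambda/k)_+*\rho_k. \tag{4}
$$
These coefficients satisfy the hypotheses of Fact 2, are $\Lambda$-Lipschitz, and converge uniformly to $h$ and $g$. Since $g^j$ changes by at most $\Lambda/k$ over a distance $1/k$,
$$
0\le g_k^j\le(g^j-\Lambda/k)_+ . \tag{5}
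$$
Hence $|H[g_k]^j|\le g^j(\Lambda+\frac12|g^j\partial_j\log p|)$, which is bounded on $U$ by (iii).

Near any given point of $U$, condition (iv) gives $g_k^j=g^j*\rho_k-2\Lambda/k$ for large $k$. At that point, $\partial_jg_k^j=(\partial_jg^j)*\rho_k\to\partial_jg^j$. Thus $H[g_k]\to h$ pointwise on $U$, and dominated convergence gives
$$
\delta_k:=\int_U\|h_k-H[g_k]\|\,p\,dx\longrightarrow0 . \tag{6}
$$

**Integration by parts.** For each $j$ and each $\varphi\in C^2(\mathbb R^D)$, we claim that
$$
\int_U\Big(\tfrac12(g_k^j)^2\partial_j^2\varphi+H[g_k]^j\,\partial_j\varphi\Big)p\,dx=0. \tag{7}
$$
The integrand is bounded by a multiple of $p$. By (3), it equals $\partial_j\psi$, where $\psi=\frac12(g_k^j)^2p\,\partial_j\varphi$. By Fubini's theorem, it suffices to show that $\psi$ vanishes near both ends of each chord of $U$ parallel to the $j$th axis.

At an endpoint $y$, some $d_s$ vanishes. This $d_s$ is positive along the chord, so $n_s^j\ne0$, and (b) gives $g^j(y)=0$. By (5), $g_k^j$ vanishes near $y$. This proves (7).

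**Passing to the limit.** Fix $T>0$ and $f\in C_c^\infty(\mathbb R^D)$. Let $F_k$ be the function in Fact 2 for the coefficients $h_k,g_k$. By (2), $\|\nabla F_k\|\le M$ for $t\le T$, with $M$ independent of $k$. For $0<t\le T$, Fact 2 and (7) give
$$
\Big|\frac{d}{dt}\int_UF_k(t,\cdot)\,p\,dx\Big|=\Big|\int_U\big\langle h_k-H[g_k],\nabla F_k(t,\cdot)\big\rangle\,p\,dx\Big|\le M\delta_k .
$$
We have $F_k(0,\cdot)=f$, and (2) shows that $F_k(T,x)\to\mathbb Ef(z_T^x)$ uniformly in $x$. Integrating over $[0,T]$ and using (6), we obtain
$$
\int_U\mathbb Ef(z_T^x)\,p(x)\,dx=\int_Uf(x)\,p(x)\,dx .
$$
Since $f$ and $T$ are arbitrary, $z_0\sim p$ implies $z_T\sim p$ for all $T$.

### B.3 Proof that the solution is viable

Fix $t$. The function $x\mapsto\mathbb E\operatorname{dist}(z_t^x,K)$ is nonnegative, and it is continuous by (2). By B.2, its integral against $p$ is $\int_U\operatorname{dist}(x,K)\,p(x)\,dx=0$. Since $p>0$ on $U$, the function vanishes on $U$, and hence on $\overline U=K$.

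So for each $x\in K$, almost surely $z_t^x\in K$ at all rational times. Paths are continuous and $K$ is closed, so this holds at all times. The original and extended equations have the same $K$-valued solutions, which completes the proof of Theorem 1. ∎

## C Proof of Corollary 2

This is the log-distance argument of Lu et al. in exponential form. Since viability is already known, the formula needs no localization.

By (3), $h=g\odot c$ on $K$, with $c$ bounded. Fix $s$. Condition (v) extends to $K$ by continuity, so $n_s\odot g=d_s\,\theta$ on $K$ for a bounded measurable vector field $\theta$. Therefore $y_t=d_s(z_t)$ solves the linear equation
$$
dy_t=y_t\,dN_t,\qquad N_t=\int_0^t\big\langle\theta(z_r),\,c(z_r)\,dr+dB_r\big\rangle .
$$
Hence $y_t=y_0\exp\big(N_t-\frac12\int_0^t\|\theta(z_r)\|^2dr\big)>0$ for all $t$.

Now let $z'$ solve (1) from the same $z_0$, with arbitrary coefficients outside $K$, and let $\tau$ be its exit time from $U$. The Gronwall estimate of Fact 1, stopped at $\tau$, gives $z'=z$ up to $\tau$. Since $z$ never meets $\partial K$, we have $\tau=\infty$. ∎

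## D Proof of Theorem 3

**Proof of the regularity conditions.** On the compact set $K$, linear growth is the same as boundedness. The scalar functions satisfying (M) therefore form an algebra. It contains $1/(\|z^*-z\|+\epsilon)$ and every smooth function of $z$, including $w$ and $\partial_jw$. This gives (M) for $h$ and $g$. Under the further assumption it also gives (i) and (ii), since $\partial_jg^j=\tilde g^j\partial_jw+w\,\partial_j\tilde g^j$.

**Proof of the boundary conditions.** On $K$, each factor in the product defining $w$ lies in $[0,1]$, and on $U$ each is positive. Since $\tanh a\le a$ for $a\ge0$, we get $0\le w\le\alpha\beta\,d_s$ on $K$ for every $s$, and $w>0$ on $U$. This gives (Mb) and (b), and under the further assumption (iv) and (v). Where $d_s(z)=0$, we have $w=0$ and
$$
\langle h,n_s\rangle=\frac{\gamma\,d_s(z^*)}{\|z^*-z\|+\epsilon}\ge0,
$$
which is (Ma).

**Proof that (M), (Ma) and (Mb) imply viability.** Extend $h$ and $g$ using $\pi$, as in B.2. We use $\phi=\frac12\operatorname{dist}(\cdot,K)^2$, a standard test function in viability theory (e.g. Buckdahn et al., 1998). Its gradient $\nabla\phi(z)=z-\pi(z)$ is Lipschitz. By the optimality conditions for the projection,
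$$
\nabla\phi(z)=-\sum_{s:\ d_s(\pi(z))=0}\lambda_sn_s,\qquad\lambda_s\ge0 .
$$
So (Ma) gives $\langle h,\nabla\phi\rangle\le0$, and (Mb) gives $g^j\partial_j\phi=0$. In particular, $\partial_j\phi$ vanishes on the open set $\{g^j(t,\cdot)\ne0\}$.

Let $\phi_k=\phi*\rho_k$. Then $(g^j)^2\partial_j^2\phi_k\to0$ pointwise and boundedly. Also, $\phi_k\to\phi$ and $\nabla\phi_k\to\nabla\phi$ uniformly, because $\nabla\phi$ is Lipschitz and $\rho_k$ is even.

For $x\in K$, apply Itô's formula to $\phi_k(z_t^x)$. The stochastic integral has mean zero, since the coefficients are bounded on $[0,t]$ and $\nabla\phi_k$ grows linearly. Taking expectations and letting $k\to\infty$ gives
$$
\mathbb E\phi(z_t^x)=\mathbb E\int_0^t\big\langle h(r,z_r^x),\nabla\phi(z_r^x)\big\rangle\,dr\le0 .
$$
Thus $z_t^x\in K$ almost surely for each $t$, and continuity of paths gives viability. ∎
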